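\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Regret}

\title{A Single Potential for the Regret of Extreme Tensoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme tensoring is a low-memory variant of AdaGrad due to Chen, Agarwal, Hazan, Zhang and Zhang. Their main theorem bounds its regret in terms of the geometric mean of two traces: that of the compressed preconditioner and that of the AdaGrad preconditioner. We prove this theorem in one paragraph, with the same constant and for every tensor order. The proof follows one scalar potential per coordinate, which grows in each round by at least the (scaled) linearized regret of that round. It needs no matrix inequality, no summation by parts and no auxiliary lemma.
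\end{abstract}

\section{Introduction}

Diagonal AdaGrad \cite{duchi,streeter} stores one sum of squared gradients for each parameter of a model. Extreme tensoring \cite{chen} arranges the parameters in a tensor and stores one sum for each slice. The main theorem of \cite{chen} measures the cost of this compression. With a tuned learning rate, the regret is at most $D_\infty\sqrt{2\Tr(H_T)\Tr(\hat H_T)}$, where $H_T$ is the compressed preconditioner, $\hat H_T$ is the AdaGrad preconditioner for the same gradients, and $D_\infty$ bounds the distance from the iterates to the comparator.

The usual proofs of such bounds track the weighted squared distance $hu^2$, where $h$ is an entry of the preconditioner and $u$ is the displacement from the comparator. Each increase of $h$ raises this quantity and produces an error term, and each gradient step produces another. The two kinds of error are collected into two sums, and each sum gets its own argument.

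We track $h(D_\infty^2-u^2)$ instead. This quantity has to be bounded from below, so an increase of $h$ can be ignored. Adding a multiple of the square root of the AdaGrad accumulator pays for the gradient step, and then no error term is left to sum.

\subsection{Related work}

\textbf{Matrix proofs.} The proof in \cite{chen} follows Gupta, Koren and Singer \cite{unified,shampoo}. It rests on three lemmas, one of which is a variational statement about adaptive regularizers quoted from \cite{shampoo}. The analysis of the related SM3 method \cite{sm3} has the same structure.

\textbf{Coordinatewise proofs.} The simplest earlier approach we know, and the closest to ours, is that of Streeter and McMahan \cite{streeter}; see also \cite[Section 4.2.4]{orabona} and, for a recent compact version, \cite[Appendix E.3]{ou}. In each coordinate it combines Zinkevich's bound for decreasing step sizes \cite{zinkevich} with the series inequality of Auer, Cesa-Bianchi and Gentile \cite[Lemma 3.5]{auer}. These accounts treat AdaGrad, but they extend routinely to extreme tensoring, and we take that extension as our baseline. The reduction to one coordinate comes from them.

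\textbf{Potential functions.} Amortized proofs for gradient methods are surveyed by Bansal and Gupta \cite{bansal}. Charging the growth of the preconditioner to the squared diameter goes back to \cite{zinkevich}, and Rodomanov et al.\ \cite[Section 3.1.2]{rodomanov} do so round by round. The difference of squares that we use is also the standard way to prove the series inequality \cite[Exercise 1]{ene}. We claim no novelty for these elementary estimates. The simplification lies in the potential that combines them.

\paragraph{Our contributions:}
\begin{itemize}
\item We derive the regret bound of \cite{chen} from a one-line recursion for a scalar potential. Section~\ref{sec:proof} replaces the whole of the original proof, including its lemmas.
\item Separately, we address two points that the original proof passes over. The printed algorithm differs slightly from the analyzed one, and the tuned learning rate depends on the run that it generates.
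\end{itemize}

\section{Preliminaries}

\subsection{Online convex optimization}

In round $t=1,\dots,T$, a learner plays $x_t\in\R^d$ and receives a subgradient $g_t$ at $x_t$ of a convex loss $f_t:\R^d\to\R$. By convexity, the regret against any comparator $x^*$ satisfies
\begin{equation}\label{eq:linear}
\Reg_T:=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big)\le\sum_{t=1}^T g_t^\top(x_t-x^*).
\end{equation}
In particular, $x^*$ may be a minimizer of the total loss. We write $D_\infty:=\max_{t\le T}\|x_t-x^*\|_\infty$.

\subsection{Tensor notation}

Let $d=d_1\cdots d_p$ and $[n]=\{1,\dots,n\}$. Using any fixed bijection, we label the coordinates of $\R^d$ by tuples $I\in[d_1]\times\dots\times[d_p]$, and write $x[I]$ for an entry of $x$. For $0\le t\le T$, define
\[
S_t^{(i)}[j]:=\sum_{s=1}^t\ \sum_{J:\,J_i=j}g_s[J]^2,
\qquad
a_t[I]:=\Big(\sum_{s=1}^t g_s[I]^2\Big)^{1/2}.
\]
We call the numbers $S_t^{(i)}[j]$ \emph{slice sums}.

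\section{The extreme tensoring update}\label{sec:alg}

The algorithm stores only the slice sums. Given $\eta,\eps>0$, it performs the update
\begin{equation}\label{eq:update}
x_{t+1}[I]=x_t[I]-\eta\,\frac{g_t[I]}{h_t[I]},
\qquad
h_t[I]:=\prod_{i=1}^p\big(\eps+S_t^{(i)}[I_i]\big)^{1/(2p)}.
\end{equation}
The matrices in the bound are $H_T=\bigotimes_{i=1}^p\diag(\eps+S_T^{(i)})^{1/(2p)}$ and $\hat H_T=\diag(\eps\mathbf I+\sum_t g_tg_t^\top)^{1/2}$. We need only their traces:
\[
\Tr(H_T)=\sum_I h_T[I],
\qquad
\Tr(\hat H_T)=\sum_I\sqrt{\eps+a_T[I]^2}\ \ge\ \sum_I a_T[I].
\]

Two variants also appear in \cite{chen}, and our proof covers both.
\begin{itemize}
\item \emph{The printed rule.} The analysis in \cite{chen} uses \eqref{eq:update}, whereas Algorithm~1 there divides by
\[
h'_t[I]:=\Big(\eps+\prod_{i=1}^p S_t^{(i)}[I_i]\Big)^{1/(2p)}.
\]
\item \emph{Projection.} To control $D_\infty$, each new iterate may be clipped coordinatewise to a box that contains $x_1$ and $x^*$.
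\end{itemize}

\section{Regret analysis}

\subsection{Statement and discussion of the bound}

\begin{theorem}[Chen et al.\ \cite{chen}]\label{thm:main}
For all $\eta,\eps>0$, every comparator $x^*$ and every $D\ge D_\infty$, the iterates \eqref{eq:update} satisfy
\begin{equation}\label{eq:untuned}
\Reg_T\le\frac{D^2}{2\eta}\Tr(H_T)+\eta\Tr(\hat H_T).
\end{equation}
In particular, at the balanced rate $\eta=D\sqrt{\Tr(H_T)/(2\Tr(\hat H_T))}$,
\begin{equation}\label{eq:tuned}
\Reg_T\le D\sqrt{2\Tr(H_T)\Tr(\hat H_T)}.
\end{equation}
\end{theorem}

For $p=1$ the two matrices coincide, and the theorem becomes the AdaGrad bound.

\begin{corollary}
If $p=1$, $D\ge D_\infty$ and $\eta=D/\sqrt2$, then $\Reg_T\le\sqrt2\,D\Tr(\hat H_T)$.
\end{corollary}

Theorem~4.1 of \cite{chen} is worded as the existence of $\eta$ and $\eps$ for which \eqref{eq:tuned} holds with $D=D_\infty$. Its proof establishes \eqref{eq:untuned} for arbitrary $\eta$ and $\eps$ and then substitutes the balanced rate, so we have stated the theorem in that form. The existential wording is proved in Section~\ref{sec:exist}.

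\subsection{Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a coordinate $I$, drop it from the notation, and put $u_t=x_t-x^*$. Each of the $p$ slice sums in $h_t$ is nondecreasing in $t$ and contains all the terms of $a_t^2$. Hence $h_t\ge h_{t-1}$ and $h_t\ge a_t\ge a_{t-1}$, and so $g_t^2=a_t^2-a_{t-1}^2\le2h_t(a_t-a_{t-1})$. Define
\[
\Psi_t:=h_t\,(D^2-u_{t+1}^2)+2\eta^2a_t\qquad(0\le t\le T).
\]
For $t\ge1$, substituting $u_{t+1}=u_t-\eta g_t/h_t$ and using $u_t^2\le D^2$ gives
\begin{equation}\label{eq:step}
\Psi_t=\underbrace{h_t\,(D^2-u_t^2)}_{\ge\,h_{t-1}(D^2-u_t^2)}
+\ \eta^2\underbrace{\big(2a_t-g_t^2/h_t\big)}_{\ge\,2a_{t-1}}
+\ 2\eta g_tu_t\ \ge\ \Psi_{t-1}+2\eta g_tu_t.
\end{equation}
Since $\Psi_0\ge0$, it follows that $2\eta\sum_{t=1}^T g_tu_t\le\Psi_T\le D^2h_T+2\eta^2a_T$. Summing over $I$ and applying \eqref{eq:linear} proves \eqref{eq:untuned}. At the balanced rate, the right sides of \eqref{eq:untuned} and \eqref{eq:tuned} are equal.
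\end{proof}

The same argument applies to the two variants.
\begin{itemize}
\item We used only that $h_t$ is positive, nondecreasing and at least $a_t$. This is also true of $h'_t$, so the printed rule satisfies the theorem with $\sum_I h'_T[I]$ in place of $\Tr(H_T)$. Moreover, $\eps^p+\prod_iS_i\le\prod_i(\eps+S_i)$ for nonnegative $S_1,\dots,S_p$. The printed rule therefore satisfies the theorem verbatim when $\eps\ge1$, and for every $\eps>0$ when it is run with offset $\eps^p$.
\item Clipping can only decrease $u_{t+1}^2$. It turns the equality in \eqref{eq:step} into ``$\ge$'' and changes nothing else.
\end{itemize}

\subsection{Existence of the parameters}\label{sec:exist}

Both $D_\infty$ and the traces can depend on $\eta$. The formula for the balanced rate is thus an equation in $\eta$, and \cite{chen} does not discuss whether it can be solved. The next proposition fills this gap, which is the same for any proof of \eqref{eq:untuned}.

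\begin{proposition}\label{prop:exist}
Fix $x_1$ and the convex losses $f_1,\dots,f_T$.
\begin{enumerate}
\item[(a)] Suppose that the losses are continuously differentiable and that the iterates \eqref{eq:update} are clipped to a box of $\ell_\infty$-diameter $D>0$. Then for every $\eps>0$ there is a balanced rate, and \eqref{eq:tuned} holds at this rate for all $x^*$ in the box.
\item[(b)] Without clipping, for \eqref{eq:update} and for the printed rule, there are $\eta,\eps>0$ such that \eqref{eq:tuned} holds for all $x^*$ and all $D\ge D_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For each $I$,
\[
\sqrt{\eps+a_T[I]^2}\le h_T[I]\le\Big(\eps+\sum_Ja_T[J]^2\Big)^{1/2}\le\Tr(\hat H_T).
\]
Thus $1\le\Tr(H_T)/\Tr(\hat H_T)\le d$. The run depends continuously on $\eta$, so $\eta\mapsto D\sqrt{\Tr(H_T)/(2\Tr(\hat H_T))}$ is a continuous map of $[D/\sqrt2,\,D\sqrt{d/2}]$ into itself, and has a fixed point.

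(b) Take $\eta=1$. Since $h_t,h'_t\ge|g_t|$ in each coordinate, the iterates stay in the cube $\|x-x_1\|_\infty\le T$ for every $\eps$. Finite convex functions have bounded subgradients on compact sets, so some $G>0$ independent of $\eps$ bounds every $\|g_t\|_\infty$. By \eqref{eq:linear}, $\Reg_T\le D\,dTG$. For $\eps=(TG)^2$, both traces are at least $dTG$.
\end{proof}

Part (b) is the literal statement of \cite[Theorem 4.1]{chen}. It exploits the freedom to take $\eps$ large, so the quantitative content of the result lies in Theorem~\ref{thm:main} and part (a), which hold for every $\eps$. Appendix~\ref{app:example} shows that (b) is false without that freedom.

\section{Comparison with earlier proofs}

All the proofs use convexity, expand a square, and observe that $h_t$ is nondecreasing and dominates $a_t$. The earlier proofs then pass to an intermediate bound, which in one coordinate reads
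\[
2\eta\sum_t g_tu_t\le\sum_th_t\,(u_t^2-u_{t+1}^2)+\eta^2\sum_t\frac{g_t^2}{h_t}.
\]
They sum the first series by parts, treat its boundary terms, bound the remaining terms by the diameter, and telescope. They compare the second series with its AdaGrad counterpart and bound that by a separate result. In \cite{chen,sm3} this is the variational lemma of \cite{shampoo}, which calls for a minimization over positive definite matrices. In the coordinatewise proofs it is the inequality $\sum_tg_t^2/a_t\le2a_T$, which has its own induction or telescoping argument.

Our proof forms neither series. The two estimates over the whole horizon are replaced by the two termwise comparisons marked in \eqref{eq:step}, and the rounds are summed once. The saving is large relative to the matrix proofs. Relative to the coordinatewise baseline, which is already short, it consists of the intermediate bound, the summation by parts and the separate series lemma.

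\section{Conclusion}

The regret bound for extreme tensoring follows from the growth of the potential $h_t(D^2-u_{t+1}^2)+2\eta^2a_t$. The tensor structure enters only through the facts that slice sums grow and that a slice through a coordinate contains that coordinate. The same paragraph therefore proves the bound for any positive, nondecreasing diagonal preconditioner that dominates AdaGrad's.

\begin{thebibliography}{99}

\bibitem{sm3}
R.~Anil, V.~Gupta, T.~Koren and Y.~Singer.
Memory-efficient adaptive optimization. arXiv:1901.11150, 2019.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{Journal of Computer and System Sciences}, 64(1):48--75, 2002.

\bibitem{bansal}
N.~Bansal and A.~Gupta.
Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

\bibitem{chen}
X.~Chen, N.~Agarwal, E.~Hazan, C.~Zhang and Y.~Zhang.
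Extreme tensoring for low-memory preconditioning. arXiv:1902.04620, 2019.

\bibitem{duchi}
J.~Duchi, E.~Hazan and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem{ene}
A.~Ene.
Adaptive gradient descent algorithms: exercises and solutions. ADFOCS summer school, 2021.

\bibitem{unified}
V.~Gupta, T.~Koren and Y.~Singer.
A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

\bibitem{shampoo}
V.~Gupta, T.~Koren and Y.~Singer.
Shampoo: Preconditioned stochastic tensor optimization. arXiv:1802.09568, 2018.

\bibitem{orabona}
F.~Orabona.
\emph{Online Learning: A Modern Introduction Using Convex Optimization}. arXiv:1912.13213.

\bibitem{scalefree}
F.~Orabona and D.~P\'al.
Scale-free online learning. arXiv:1601.01974, 2016.

\bibitem{ou}
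W.~Ou and X.~Wang.
Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

\bibitem{rodomanov}
A.~Rodomanov, A.~Kavis, Y.~Wu, K.~Antonakopoulos and V.~Cevher.
Universal gradient methods for stochastic convex optimization. arXiv:2402.03210, 2024.

\bibitem{streeter}
M.~Streeter and H.~B.~McMahan.
Less regret via online conditioning. arXiv:1002.4862, 2010.

\bibitem{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Without projection, $\eps$ cannot be prescribed}\label{app:example}

This appendix is not used in the proofs above. For any given $\eps>0$, we exhibit losses on which the unclipped algorithm violates \eqref{eq:tuned}, with $D=D_\infty$, for every $\eta>0$. The example adapts the lower bound for mirror descent of Orabona and P\'al \cite[Section 4.1]{scalefree}.

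Take $d=p=1$, so that $h_t=h'_t$, and let $x_1=0$. Choose an even $n\ge\max\{2\eps,240^2\}$ and put $T=2n+1$. Let $f_t(x)=x$ for $t\le n$, let $f_t(x)=-x$ for $n<t\le2n$, and let $f_T(x)=|x|$. The total loss has the unique minimizer $x^*=0$.

With $b_s=(\eps+s)^{-1/2}$, the iterates are $x_t=-\eta\sum_{s<t}g_sb_s$. Since $b_s$ decreases, $D_\infty=\eta\sum_{s\le n}b_s\le2\eta\sqrt n$. Both traces are at most $\sqrt{3n}$, so the right side of \eqref{eq:tuned} is at most $2\sqrt6\,\eta n<5\eta n$.

On the other hand, exchanging the order of summation gives
\[
\Reg_T\ge\sum_{t=1}^{2n}g_tx_t
=\eta\sum_{s=1}^{2n}g_sb_s\min\{s,2n-s\}
=\eta\Big(nb_n+\sum_{k=1}^{n-1}k\,(b_k-b_{2n-k})\Big).
\]
Every term in the last expression is nonnegative. For $k\le n/2$ we have $b_k-b_{2n-k}\ge n^{-1/2}-(3n/2)^{-1/2}\ge1/(6\sqrt n)$, and these values of $k$ sum to at least $n^2/8$. Hence $\Reg_T\ge\eta n^{3/2}/48\ge5\eta n$, and \eqref{eq:tuned} fails.

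\end{document}
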